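\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{qu}[thm]{Question}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\title{Constant Savings in Resolution for Sparse Inconsistent Linear Systems\\ and Irregular Refutations of Tseitin Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that for every fixed $k$ and prime $p$, any system of linear equations modulo $p$ in $m$ Boolean variables, with at most $k$ variables per equation and no solution over $\F_p$, has a resolution refutation of size $3^{m/2+o(m)}$. The same bound holds for every unsatisfiable XORified CNF of bounded width. These classes contain the formulas for which Beck and Impagliazzo, and Bonacina and Talebanfard, proved $2^{(1-\epsilon)m}$ lower bounds in regular resolution. Hence those formulas cannot witness Strong ETH for general resolution. We also refute every Tseitin formula with $m$ edges and maximum degree $o(m)$ in size $2^{0.43m}$, whereas regular resolution needs size $2^{(1/2-\epsilon)m}$ on suitable bounded degree graphs. This disproves the conjecture that shortest refutations of Tseitin formulas can be taken to be regular. Finally, there is an absolute constant $c>0$ such that for fixed $r$, unsatisfiable CSPs with variable frequency $r$ and at most $cm/\log^3(2r)$ symmetric constraints of arity $o(m)$ have refutations of size $2^{(1-c/\log^2(2r))m}$.
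\end{abstract}

\section{Introduction}

A $(2,k)$-CSP is a system of constraints on $m$ Boolean variables, each depending on at most $k$ of them. If it is unsatisfiable, then exhaustive search gives a resolution refutation of its CNF representation of size $O(2^m)$. A refutation of size $2^{(1-\epsilon)m}$ is said to have \emph{savings} $\epsilon$.

Savings $\Omega(1/k)$ are always available \cite{BT16}. Kouck\'y, R\"odl and Talebanfard \cite{KRT} used a separator theorem for hypergraphs to obtain savings $(1-2^{-1/r})^r$ when every variable occurs in at most $r$ constraints and $k=o(\sqrt m)$. They asked for larger classes of formulas with non-trivial savings, and for deterministic constructions of the refutations. For unrestricted algorithms and strong proof systems, such questions have been overtaken by the recently announced subexponential algorithms for $k$-SAT \cite{Cla,OAI} and subexponential $\mathsf{TC}^0$-Frege refutations \cite{US}. Resolution has unconditional exponential lower bounds \cite{Urq}, so there the problem remains to find the exponent.

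The \emph{Strong Exponential Time Hypothesis} (Strong ETH) for a proof system states that its worst-case savings tend to zero as $k$ grows. Pudl\'ak and Impagliazzo \cite{PI} proved it for tree-like resolution, and Beck and Impagliazzo \cite{BI} for regular resolution. The formulas of \cite{BI} are sparse linear systems with no solution over $\F_p$, in which each field variable is written as a sum of Boolean variables. For large constants $p$ and $k$ they require width $(1-\epsilon)m$ and regular size $2^{(1-\epsilon)m}$. For general resolution, the bound proved in \cite{BI} is $(3/2)^{(1-\epsilon)m}$. Bonacina and Talebanfard \cite{BT17} gave a second proof, which tolerates a small amount of irregularity. They use \emph{XORified} formulas, in which every variable is replaced by the parity of several new ones. These two families are the obvious candidates for proving Strong ETH for general resolution.

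\begin{qu}
Do these formulas require size $2^{(1-\epsilon)m}$ in general resolution?
\end{qu}

We show that they do not, and that no other formula of either kind does.

\begin{thm}[Main result, informally stated]
Fix $k$ and a prime $p$. Every system of equations modulo $p$ on $m$ Boolean variables, with at most $k$ variables per equation and no solution over $\F_p$, has a resolution refutation of size $3^{m/2+o(m)}\le 2^{0.8m}$. So does every unsatisfiable XORified $k$-CNF. The refutations use linear clause space and can be constructed deterministically.
\end{thm}

The savings depend on neither $k$ nor $p$. For $p=2$, Ben-Sasson and Impagliazzo \cite{BSI} gave regular refutations of size $2^{m/2+o(m)}$. By \cite{BI}, regular refutations cannot have constant savings for all $p$.

The proof rests on a simple way of remembering a sum. To record $x+y$, a clause would normally have to fix both variables, which gives four cases. We use three. We first refute the cases $00$ and $11$. We then \emph{assume} that $x+y=1$, without recording anything. If we ever look at the pair and find the assumption false, we are in a case that has already been refuted. To apply this to a linear system, we compress its inconsistency into a few linear forms and pair up variables which these forms cannot tell apart.

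We do not decide Strong ETH for general resolution on arbitrary $k$-CNFs.

\bigskip
\noindent{\bf Shortest refutations of Tseitin formulas.}
On specially designed formulas, general resolution is exponentially stronger than regular resolution \cite{AJPU}. For Tseitin formulas, a conjecture attributed to Urquhart \cite{Urq} states that shortest refutations can be taken to be regular. On bounded degree graphs their regular size is exponential in the treewidth \cite{dCM}. In terms of the number $m$ of edges, there are tree-like refutations of size $2^{0.83m}$ \cite{KRT}, and the best upper bound we know of in general resolution is the regular $2^{m/2+o(m)}$ bound of \cite{BSI}. We show that the exponent $1/2$ is optimal for regular resolution and not for general resolution.

\begin{thm}[Informally stated]
Tseitin formulas on graphs with $m$ edges and maximum degree $o(m)$ have resolution refutations of size $2^{0.43m}$. For every $\epsilon>0$ there are bounded degree graphs on which regular resolution needs size $2^{(1/2-\epsilon)m}$.
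\end{thm}

Thus the conjecture fails by a factor of $2^{\Omega(m)}$. As a function of the proof size this gap is polynomial, and we do not claim a superpolynomial one.

\bigskip
\noindent{\bf Savings beyond separators.}
The separator theorem of \cite{KRT} is tight, and the savings it gives are $r^{-\Theta(r)}$. For wide symmetric constraints, general resolution does far better.

\begin{thm}[Informally stated]
There is an absolute constant $c>0$ such that for fixed $r$, every unsatisfiable CSP with variable frequency $r$ and at most $cm/\log^3(2r)$ symmetric constraints, each of arity $o(m)$, has a resolution refutation with savings $c/\log^2(2r)$.
\end{thm}

The bound on the number of constraints holds, for example, when each constraint has at least $r\log^3(2r)/c$ variables. Here there are too many linear forms for the pairing argument, and we use a quadratic potential instead. It lets resolution remember linearly many partial sums and carry out a meet-in-the-middle argument. As a consequence we obtain savings $\Omega(1/\log^3(kp))$ for all systems of width $k$ modulo $p$ with no \emph{Boolean} solution, including those that are solvable over $\F_p$.

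\bigskip
\noindent{\bf Related ideas.}
We describe refutations as strategies in Pudl\'ak's game \cite{Pud}. Our ordered case distinctions are decision lists in the sense of Rivest \cite{Riv}. To our recollection, the count $5^{m/3}$ which we obtain for parities also occurs in the work of Basu et al.\ \cite{BBGL} on threshold circuits for parity. The regular lower bound follows the random path method of \cite{BI,PI}. Meet-in-the-middle is due to Horowitz and Sahni \cite{HS}. The use of a quadratic function with many tied maxima was suggested by the induced matchings of Alon, Moitra and Sudakov \cite{AMS}.

\section{Preliminaries}

Logarithms are in base two, and asymptotic statements are for $m\to\infty$. The \emph{variable frequency} of a CSP is the maximum number of constraints containing a single variable. We identify a CSP with a CNF obtained by writing each constraint as an equivalent CNF on its own variables. Thus an assignment to all variables of a constraint which violates it also falsifies a clause.

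The resolution rule derives $C\vee D$ from $C\vee x$ and $D\vee\neg x$. A refutation is a derivation of the empty clause, and its \emph{size} is its number of clauses. Its \emph{clause space} is the number of clauses that have to be kept in memory at one time. It is \emph{regular} if no variable is resolved twice on a path. If all restrictions of a CNF by assignments to $t$ given variables have refutations of size $S$, then the CNF has one of size $2^t(S+1)$. We call this \emph{branching} on those variables.

All our upper bounds use the following form of the game in \cite{Pud}. We write $|T|$ for the number of nodes of a decision tree $T$.

\begin{lem}\label{lem:game}
Let $F$ be a CNF and let $\mathcal S$ be a finite partially ordered set of \emph{states}. Suppose that each state $s$ has a partial assignment $\rho_s$, called its \emph{label}, and a decision tree $T_s$ on variables not assigned by $\rho_s$. Suppose that at every leaf of $T_s$, the union of $\rho_s$ and the answers on the path either falsifies a clause of $F$ or extends the label of a strictly earlier state. If some label is empty, then $F$ has a refutation of size at most $\sum_s|T_s|$.
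\end{lem}

\begin{proof}
We go through the states in order, and for each $s$ we derive a clause falsified by $\rho_s$. At each leaf of $T_s$ we have an axiom or an earlier clause which is falsified there. At an inner node querying $x$, we resolve the clauses of the two children if both mention $x$. Otherwise we keep one that does not. In both cases we get a clause falsified at that node. The only clause falsified by the empty assignment is the empty clause.
\end{proof}

\section{Linear Systems and XORified Formulas}

In this section we prove the main result. Let the variables be partitioned into \emph{blocks} $B_1,\dots,B_n$, and for each $i$ fix a non-empty set $K_i\subseteq\{0,1\}^{B_i}$.

\begin{defi}
A \emph{pattern} is a string $\sigma=(\sigma_1,\dots,\sigma_n)$ in which each $\sigma_i$ is either $*$ or an element of $\{0,1\}^{B_i}\setminus K_i$. The partial assignment $\rho_\sigma$ gives $B_i$ the value $\sigma_i$ whenever $\sigma_i\neq *$, and assigns nothing else. A total assignment \emph{fits} $\sigma$ if it extends $\rho_\sigma$ and its restriction to $B_i$ lies in $K_i$ whenever $\sigma_i=*$.
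\end{defi}

We order the symbols in each position with $*$ last, and we order patterns lexicographically. For $y\in\{0,1\}^{B_i}\setminus K_i$ we write
\[
\sigma[i,y]:=(\sigma_1,\dots,\sigma_{i-1},y,*,\dots,*).
\]
If $\sigma_i=*$, then $\sigma[i,y]$ precedes $\sigma$.

\begin{lem}\label{lem:pattern}
Let $\Psi$ be a CSP. Suppose that for every pattern $\sigma$ there is a union $X_\sigma$ of blocks with $|X_\sigma|\le D$ such that every assignment fitting $\sigma$ violates a constraint whose variables all lie in $X_\sigma$. Then $\Psi$ has a refutation of size at most
\[
2^{D+1}\prod_{i=1}^n\bigl(2^{|B_i|}-|K_i|+1\bigr)
\]
and clause space $O\bigl(D+\sum_i 2^{|B_i|}\bigr)$.
\end{lem}

\begin{proof}
We apply Lemma~\ref{lem:game} with the patterns as states and with labels $\rho_\sigma$. The product in the statement is the number of patterns, and $(*,\dots,*)$ has the empty label.

The tree $T_\sigma$ queries all unassigned variables of $X_\sigma$. Consider a leaf. If some queried block $B_i$ has received a value $y\notin K_i$, then the assignment extends the label of the earlier pattern $\sigma[i,y]$. Otherwise the assignment can be completed to one that fits $\sigma$. This completion violates a constraint inside $X_\sigma$. All variables of that constraint are assigned at the leaf, so a clause is falsified there.

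For the space bound, while treating $\sigma$ we keep only the clauses derived for the patterns $\sigma[i,y]$ with $i\in[n]$ and $y<\sigma_i$. There are at most $\sum_i2^{|B_i|}$ of them. Together with the clause for $\sigma$, they include all clauses to be kept for the next pattern. A depth-first traversal of $T_\sigma$ needs $D+O(1)$ further clauses.
\end{proof}

The case of XORified formulas follows at once.

\begin{cor}\label{cor:xor}
Let $\Psi$ be obtained from an unsatisfiable CNF by replacing each variable with the parity of $\ell\ge2$ new variables. If $\Psi$ has $m$ variables and width $k$, then it has a refutation of size at most $2^{k+1}3^{m/2}$ and clause space $O(m)$. If $3$ divides $\ell$, the size bound improves to $2^{k+1}5^{m/3}$.
\end{cor}

\begin{proof}
Divide the variables of each parity into blocks of size two or three, using only the latter if $3$ divides $\ell$. Let $K_i$ be the set of assignments of odd weight. A pair has $3$ symbols and a triple has $5<3^{3/2}$. A pattern $\sigma$ determines the values of all the parities on the assignments fitting it. These values falsify a clause of the original CNF, and we let $X_\sigma$ consist of the variables substituted into that clause.
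\end{proof}

A general linear system comes with no such blocks, so we have to find them.

\begin{thm}\label{thm:linear}
Let $p$ be a prime and let $\Psi$ be a system of linear equations modulo $p$ on $m$ Boolean variables with no solution in $\F_p^m$. Suppose that each equation has at most $k=o(m)$ variables. Let $r$ be the minimum of $k$ and the variable frequency, and suppose that $r\log p=o(\log m)$. Then $\Psi$ has a resolution refutation of size $3^{m/2+o(m)}$ and clause space $O(m)$.
\end{thm}

In particular the theorem applies whenever $k$ and $p$ are fixed.

\begin{proof}
By linear algebra there are at most $m+1$ equations which, after scaling by non-zero field elements, sum to $0=1$. We discard all other equations. The remaining ones contain at most $r(m+1)$ occurrences of variables.

Let $T:=\lfloor\log m/(2\log p)\rfloor$, so that $p^T\le\sqrt m$ and $r/T=o(1)$. Divide the equations greedily into $T$ groups, some possibly empty, each with at most $r(m+1)/T+k=o(m)$ occurrences of variables. Let $L_t(x)=b_t$ be the sum of the scaled equations in group $t$. Then $\sum_tL_t$ is the zero form and $\sum_tb_t=1$.

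The \emph{type} of a variable is the vector in $\F_p^T$ of its coefficients in $L_1,\dots,L_T$. Pair up variables of equal type, leaving at most $p^T\le\sqrt m$ variables unpaired. Each pair is a block with $K_i=\{01,10\}$, and each unpaired variable is a block with $K_i=\{1\}$. The number of patterns is at most $3^{m/2}2^{\sqrt m}$.

Fix a pattern $\sigma$. All assignments fitting $\sigma$ have the same number of ones in each block. The variables of a block have equal coefficients in each $L_t$, so $L_t$ takes a single value $u_t$ on these assignments. Since $\sum_tu_t=0$ and $\sum_tb_t=1$, we have $u_t\ne b_t$ for some $t$. Hence every assignment fitting $\sigma$ violates an equation of group $t$. Let $X_\sigma$ be the union of the blocks which meet an equation of this group. Then $|X_\sigma|=o(m)$ and Lemma~\ref{lem:pattern} applies.
\end{proof}

\noindent{\bf Remark.} In both proofs the blocks can be computed in polynomial time, using Gaussian elimination in the second, and so can $X_\sigma$ given $\sigma$. Hence the refutations can be written down deterministically in time $|\Psi|^{O(1)}$ times the stated size bound.

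\section{Tseitin Formulas}

Let $G=(V,E)$ be a simple graph and let $\chi:V\to\{0,1\}$. For $S\subseteq V$ put $\chi(S):=\bigoplus_{v\in S}\chi(v)$. We assume throughout that $\chi(V)=1$. The Tseitin formula $T(G,\chi)$ has a variable $x_e$ for each edge and the constraint $\bigoplus_{e\ni v}x_e=\chi(v)$ for each vertex $v$. Every clause of this constraint mentions all edges at $v$. The constraints of the vertices in $S$ imply that the edges leaving $S$ have parity $\chi(S)$. We write $E(S,S')$ for the set of edges between disjoint sets $S$ and $S'$.

A regular refutation can sweep through the vertices while remembering the values on the current cut. We improve on this by remembering one fixed cut through a pattern.

\begin{thm}\label{thm:tseitin}
If $G$ has $m$ edges and maximum degree $\Delta=o(m)$, then for large $m$ the formula $T(G,\chi)$ has a resolution refutation of size at most $2^{0.43m}$.
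\end{thm}

\begin{proof}
Let $N:=3000$ and place each vertex independently and uniformly in one of the \emph{parts} $V_1,\dots,V_N$. For $i\le j$, the number of edges with one end in $V_i$ and the other in $V_j$ has mean at most $2m/N^2$. Its variance is at most $2\Delta m=o(m^2)$, since disjoint edges are placed independently. By Chebyshev's inequality we can fix a partition in which all these numbers are at most $(2/N^2+o(1))m$.

Let $A$ be the union of the first $2N/3$ parts and $B$ the union of the others. For each part of $A$ and each part of $B$, divide the edges between them into blocks of size three and at most two blocks of size one. Number the blocks so that those meeting $V_1$ come first, then those meeting $V_2$, and so on. For each block let $K_i$ be the set of assignments of odd weight, and define patterns on these blocks as before. We say that the symbol $*$ \emph{predicts} parity $1$ for its block, and that every other symbol predicts parity $0$.

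A state is a triple $(S,\tau,\beta)$ with the following properties.
\begin{enumerate}
\item For some side $W\in\{A,B\}$, $S$ is a non-empty initial sequence of the parts of $W$. We also write $S$ for the union of these parts.
\item If $W=B$, then $\tau$ is a pattern. If $W=A$, then $\tau$ is a prefix of a pattern, covering exactly the blocks which meet $S$.
\item $\beta$ is an assignment to $E(S,W\setminus S)$.
\item The parity which $\tau$ and $\beta$ predict for the edges leaving $S$ differs from $\chi(S)$.
\end{enumerate}
The label of the state is $\rho_\tau\cup\beta$. We order states by $\tau$ in dictionary order, where a proper prefix precedes its extensions, and then by the number of parts in $S$.

The same edges leave $A$ and $B$, and $\chi(A)\neq\chi(B)$. So for each pattern $\sigma$, exactly one of $(A,\sigma,\emptyset)$ and $(B,\sigma,\emptyset)$ is a state. Call it $s_\sigma$. The state $s_{(*,\dots,*)}$ has the empty label.

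The tree of $(S,\tau,\beta)$ queries all unassigned edges which meet the last part $V_t$ of $S$. Its depth is at most $(2/N+o(1))m$. At a leaf, every block meeting $V_t$ is fully assigned, and there are three cases.

First suppose that such a block $i$ has $\tau_i=*$ and has received a value $y$ of even weight. Then the assignment extends the label of $s_{\tau[i,y]}$, where $\tau[i,y]$ is padded with stars to full length. This state is earlier.

Second, if the constraint of a vertex in $V_t$ is violated, then a clause is falsified.

In the remaining case, all blocks meeting $V_t$ have their predicted parities, and the edges leaving $V_t$ have parity $\chi(V_t)$. Let $S'$ be $S$ without $V_t$. Let $\tau'$ be the prefix of $\tau$ required by property~2 for $S'$, and let $\beta'$ be the current assignment on $E(S',W\setminus S')$. The set of edges leaving $S'$ is the symmetric difference of the sets leaving $S$ and $V_t$. Hence its predicted parity differs from $\chi(S')$. In particular $S'$ is non-empty, so $(S',\tau',\beta')$ is an earlier state, and the assignment extends its label.

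Thus Lemma~\ref{lem:game} applies, and it remains to count the states. Let $\gamma:=\frac13\log5<0.774$, and fix $S$ consisting of $xN$ parts. If $W=A$, then $|E(S,B)|\le(\frac23x+o(1))m$ and $|E(S,A\setminus S)|\le(2x(\frac23-x)+o(1))m$. There are only $O(1)$ blocks of size one. So the logarithm of the number of states with this $S$, divided by $m$, is at most $o(1)$ more than
\[
\tfrac23\gamma x+2x\bigl(\tfrac23-x\bigr)=2x\Bigl(\frac{2+\gamma}{3}-x\Bigr)\le\frac{(2+\gamma)^2}{18}<0.428.
\]
If $W=B$, the corresponding quantity is
\[
\tfrac49\gamma+2x\bigl(\tfrac13-x\bigr)\le\tfrac49\gamma+\tfrac1{18}<0.4.
\]
There are $N$ choices of $S$, so the refutation has size at most $2^{(0.428+2/N+o(1))m}\le2^{0.43m}$.
\end{proof}

We now show that regular refutations cannot achieve this.

\begin{thm}\label{thm:regular}
Let $G$ be a connected $d$-regular graph with $n\ge2$ vertices and $m$ edges, and let $\theta$ be the second largest eigenvalue of its adjacency matrix. Then every regular resolution refutation of $T(G,\chi)$ has size at least $2^{(1-\theta/d)m/2-n}$.
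\end{thm}

\begin{proof}
We walk from the empty clause towards the axioms, building an assignment $\alpha$ which falsifies the current clause. At a clause obtained by resolving on $x_e$, we give $x_e$ a value and move to the falsified premise. By regularity $x_e$ has not been assigned before.

Let $G_\alpha$ be the graph on $V$ formed by the unassigned edges. Call a component $P$ of $G_\alpha$ \emph{odd} if the parity of the edges of $G$ leaving $P$ differs from $\chi(P)$, and \emph{even} otherwise. We maintain that exactly one component is odd and that it has more than $n/2$ vertices. This holds initially. The value of $x_e$ is chosen as follows.
\begin{itemize}
\item If $e$ is not a bridge of $G_\alpha$, we toss a fair coin.
\item If $e$ is a bridge of an even component, we choose the value which makes both sides even.
\item If $e$ is a bridge of the odd component and one side has more than $n/2$ vertices, we choose the value which makes that side odd. If neither side does, we stop.
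\end{itemize}
A falsified axiom would give an odd component with one vertex. Hence the walk stops, say at a clause $C$, when the odd component $P$ is about to split into $P_1$ and $P_2$.

We claim that $C$ mentions every assigned edge which meets $P$. Let $v\in P$. Flipping $\chi(v)$ makes all components even, and a Tseitin system in which all components are even is satisfiable \cite{Urq}. So $\alpha$ extends to an assignment which violates only the constraint of $v$. This assignment falsifies $C$, and therefore the derivation of $C$ uses a clause of $v$. That clause mentions all edges at $v$. Those assigned by $\alpha$ are resolved between $C$ and the empty clause, so by regularity they are not resolved between that clause and $C$. Hence they occur in $C$.

Each of $P_1$, $P_2$ and $P_3:=V\setminus P$ has at most $n/2$ vertices. For every vertex set $Q$ we have $|E(Q,V\setminus Q)|\ge(d-\theta)|Q|(n-|Q|)/n$ \cite{AM}. So the number of edges between different sets $P_i$ is at least
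\[
\frac12\sum_{i=1}^3\frac{(d-\theta)|P_i|}{2}=\Bigl(1-\frac\theta d\Bigr)\frac m2=:w.
\]
All these edges meet $P$, and all but one are assigned. Thus $C$ has at least $w-1$ literals.

At most $n-1$ values are chosen without a coin, since each such choice creates a new component. Hence the walk can stop at a given clause only if at least $w-n$ coins are tossed for its variables and each of them falsifies the corresponding literal. This has probability at most $2^{-(w-n)}$. The walk always stops, so there are at least $2^{w-n}$ clauses.
\end{proof}

\begin{cor}
For every $\epsilon>0$ there is an infinite family of bounded degree graphs whose Tseitin formulas have resolution refutations of size $2^{0.43m}$ and require regular refutations of size $2^{(1/2-\epsilon)m}$. The same bounds hold for large complete graphs.
\end{cor}

\begin{proof}
For arbitrarily large $d$ there are infinitely many connected $d$-regular graphs with $\theta\le2\sqrt{d-1}$ \cite{LPS}. As $n=2m/d$, the exponent in Theorem~\ref{thm:regular} is at least $(\frac12-\frac1{\sqrt d}-\frac2d)m$. For complete graphs $\theta=-1$ and $n=o(m)$. Theorem~\ref{thm:tseitin} applies to both families.
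\end{proof}

\section{CSPs with Linear Constraints}

\begin{defi}
A \emph{linear constraint of weight $W$} is a condition $\sum_ia_ix_i\in S$, where the $a_i$ are integers with $|a_i|\le W$ and $S\subseteq\Z$ is arbitrary.
\end{defi}

Symmetric constraints have weight $1$, and equations modulo $p$ have weight $p$.

In the proof of Theorem~\ref{thm:linear} we merged the assignments $01$ and $10$ because all relevant forms agreed on them. We will now merge two assignments when just one linear function agrees on them, but this function will change during the refutation. We therefore need a single potential which has many ties under every small linear perturbation.

The \emph{span} of a set $K\subseteq\{0,1\}^s$ is the smallest subcube containing it. A \emph{tie} for $\phi:\{0,1\}^s\to\Z$ is a pair of distinct points which are exactly the maximizers of $\phi$ on their span.

\begin{lem}\label{lem:ties}
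There is an absolute constant $\delta>0$ with the following property. For every integer $q\ge2$ there are $s=O(\log^2q)$ and $\psi:\{0,1\}^s\to\Z$ such that for every $f\in\{-q,\dots,q\}^s$, the function $\phi_f(z):=\psi(z)-\langle f,z\rangle$ has at least $\delta2^s$ pairwise disjoint ties.
\end{lem}

\begin{proof}
Let $t$ be the least even integer with $t\ge\max\{t_0,\log q\}$, where $t_0\ge12$ is a large absolute constant. Put $s:=t^2$ and $R:=4qs$. Choose the values $\xi(z)$ independently and uniformly from $\{1,\dots,R\}$, and let
\[
\psi(z):=2R\,\bigl||z|-s/2\bigr|+\xi(z),
\]
where $|z|$ is the Hamming weight.

For $t\le j\le2t$, consider the bipartite graph which joins each $y$ of weight $s/2+j$ to every $y'\le y$ of weight $s/2-j$. Both sides have $n_j:=\binom{s}{s/2+j}$ vertices. The graph is regular, of degree
\[
\binom{s/2+j}{2j}\ge\binom{4j}{2j}\ge2^{2t}\ge qt^2=R/4.
\]
A regular bipartite graph decomposes into perfect matchings, so we can fix a spanning subgraph $G_j$ which is regular of degree $R/4$. The graphs $G_j$ are vertex disjoint.

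Fix $f$ and an edge $yy'$ of $G_j$. Every other point $z$ in the span of $\{y,y'\}$ has $\bigl||z|-s/2\bigr|\le j-1$, and hence
\[
\phi_f(z)\le\phi_f(y)-2R+R+qs<\phi_f(y).
\]
So the edge is a tie if and only if $\xi(y)-\xi(y')=\langle f,y-y'\rangle$. The right-hand side has absolute value at most $R/4$, so this happens with probability at least $3/(4R)$.

Given $\xi(y)$ and $\xi(y')$, each of the fewer than $R/2$ adjacent edges of $G_j$ is a tie with probability at most $1/R$. Thus with probability at least $3/(8R)$, the edge is a tie and no adjacent edge is. Such edges are pairwise disjoint, and $G_j$ has $n_jR/4$ edges in total.

Let $Z_f$ be the maximum number of disjoint ties among the edges of all the $G_j$. We have shown that $\mathbb E[Z_f]\ge\frac3{32}\sum_{j=t}^{2t}n_j$. These layers lie between two and four standard deviations above the mean of the binomial distribution, so $\mathbb E[Z_f]\ge2\delta2^s$ for an absolute constant $\delta>0$.

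Changing one value of $\xi$ changes $Z_f$ by at most one. McDiarmid's bounded differences inequality therefore gives $\Pr[Z_f<\delta2^s]\le\exp(-2\delta^22^s)$. There are $(2q+1)^s\le2^{(t+2)s}$ choices of $f$. If $t_0$ is large enough, a union bound shows that some $\xi$ works for all of them.
\end{proof}

\begin{thm}\label{thm:csp}
There is an absolute constant $c>0$ with the following property. Let $r,W\ge1$ be fixed integers and let $L:=\log(2rW)$. Let $\Psi$ be an unsatisfiable CSP on $m$ Boolean variables with variable frequency at most $r$. Suppose that it consists of $M\le cm/L^3$ linear constraints of weight $W$, each on at most $k=o(m)$ variables. Then for large $m$, $\Psi$ has a resolution refutation of size at most $2^{(1-c/L^2)m}$.
\end{thm}

\begin{proof}
Let $a:=2rW$, $\ell:=Ca^2$ and $q:=2rW^2\ell$, where $C$ is a large absolute integer constant. Take $s$ and $\psi$ from Lemma~\ref{lem:ties}. For each $f\in\{-q,\dots,q\}^s$, fix a partition $\mathcal P_f$ of $\{0,1\}^s$ into singletons and at least $\delta2^s$ ties for $\phi_f$. Then $|\mathcal P_f|\le(1-\delta)2^s$. On each class $K\in\mathcal P_f$ the function $\phi_f$ has a single value $\phi_f(K)$, and it is strictly smaller on the rest of the span of $K$.

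After adding fewer than $2s$ dummy variables, we divide the variables into an even number $n$ of \emph{cells} of size $s$. We divide the cells into two halves $I_1$ and $I_2$ of equal size. We write the linear form of each constraint as a sum of \emph{chunks} on disjoint sets of at most $\ell$ variables, each lying within one half. This can be done with $J\le2M+rm/\ell$ chunks in total, which we call $h_1,\dots,h_J$.

Let $U:=\{-W\ell,\dots,W\ell\}^J$. We think of $u\in U$ as a guess for the values of the chunks. Let $f_i(u)\in\Z^s$ be the vector of coefficients of the variables of cell $i$ in the form $2\sum_ju_jh_j$. A variable lies in at most $r$ chunks, so these coefficients have absolute value at most $q$.

\medskip
\noindent\emph{States.}
A \emph{main state} is a tuple $(u,K_1,\dots,K_n)$ with $u\in U$ and $K_i\in\mathcal P_{f_i(u)}$. In each cell $i$, its label fixes the coordinates on which all points of $K_i$ agree. We order the main states by increasing value of
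\[
\Phi(u,K_1,\dots,K_n):=\sum_{j=1}^Ju_j^2+\sum_{i=1}^n\phi_{f_i(u)}(K_i).
\]

To obtain an empty label we add \emph{initial states} $(K_1,\dots,K_i)$, where $0\le i<n$ and all classes are from $\mathcal P_0$. Their labels are defined in the same way on the first $i$ cells. They come after all main states, with longer tuples first. The tree of such a state queries cell $i+1$. Appending the class of the answer gives an earlier initial state or a main state with $u=0$.

\medskip
\noindent\emph{Trees.}
Fix a main state. Call an assignment to a half \emph{faithful} if it lies in $K_i$ on each cell $i$ of that half and gives each chunk $h_j$ of that half the value $u_j$. If some half has no faithful assignment, let $I$ be that half. Otherwise, two faithful assignments together form a total assignment, which violates some constraint. This constraint is then violated whenever its chunks take the values guessed by $u$. In this case let $I$ be the set of cells which meet the constraint.

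The tree queries the unassigned variables of the cells in $I$, one cell after another. Let $z_i$ be the resulting value of cell $i$, which lies in the span of $K_i$. If $z_i\notin K_i$, the tree stops. Replacing $K_i$ by the class of $z_i$ then decreases $\Phi$, and the current assignment extends the new label.

Now suppose that $z_i\in K_i$ for all $i\in I$. By the choice of $I$, either a clause is falsified, or some chunk $h_j$ lying within the cells of $I$ has a value $w\ne u_j$. In the latter case let $u'$ be $u$ with $u_j$ replaced by $w$. For $i\in I$, replace $K_i$ by the class of $z_i$ in $\mathcal P_{f_i(u')}$. For $i\notin I$ we have $f_i(u')=f_i(u)$, and we keep $K_i$. This gives a main state whose label is extended by the current assignment. The change in $\Phi$ is
\[
w^2-u_j^2-\sum_{i\in I}\langle f_i(u')-f_i(u),z_i\rangle
=w^2-u_j^2-2(w-u_j)w=-(w-u_j)^2<0.
\]
Thus Lemma~\ref{lem:game} applies.

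\medskip
\noindent\emph{Size.}
The tree continues past cell $i$ only when $z_i\in K_i$, so it has $O(n2^s\prod_{i\in I}|K_i|)$ nodes. As $|K_i|\le2$, we have
\[
\prod_{i\in I}|K_i|\le2^k+\prod_{i\in I_1}|K_i|+\prod_{i\in I_2}|K_i|.
\]
For fixed $u$, the sum of either product on the right over all $(K_1,\dots,K_n)$ is at most
\[
(2^s)^{n/2}\bigl((1-\delta)2^s\bigr)^{n/2}\le2^{sn-\delta n/2}.
\]
The term $2^k$ and the initial states contribute at most $2^{o(m)}$ times as much. The refutation therefore has size at most $|U|\cdot2^{m-\delta m/(2s)+o(m)}$.

Finally,
\[
\log|U|=J\log(2W\ell+1)\le4M\log q+\frac{2m\log q}{Ca}.
\]
Since $q\le Ca^4$, we have $s\log q=O(\log^3(Ca))$. So for a large absolute constant $C$, the second term is at most $\delta m/(8s)$ for every $a\ge2$. With $C$ fixed, we have $\log q=O(L)$ and $s=O(L^2)$. So for small $c$ the first term is at most $\delta m/(8s)$ as well. The size is then at most $2^{m-\delta m/(4s)+o(m)}$, which gives the claim after decreasing $c$ if necessary.
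\end{proof}

Combining Theorems~\ref{thm:linear} and~\ref{thm:csp}, we can treat all systems of equations of bounded width, however many equations they have.

\begin{cor}\label{cor:boolean}
There is an absolute constant $c'>0$ such that for fixed $k$ and a fixed prime $p$ the following holds for large $m$. Every system of equations modulo $p$ on $m$ variables, with at most $k$ variables per equation and no solution in $\{0,1\}^m$, has a resolution refutation of size at most $2^{(1-c'/\log^3(kp))m}$.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:linear} we may assume that the system is solvable over $\F_p$. Let $M\le m$ be its rank. We keep only $M$ linearly independent equations, which have the same solutions. Let $L:=\log(4kp)$ and let $c$ be as in Theorem~\ref{thm:csp}.

Suppose first that $M\le cm/(2L^3)$. Fewer than $m/2$ variables occur in more than $2k$ equations. Branch on $\lfloor m/2\rfloor$ variables including these. Theorem~\ref{thm:csp}, with $r=2k$ and $W=p$, applies to each restricted system. The resulting savings are $\Omega(1/L^2)$.

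Suppose now that $M>cm/(2L^3)$. Choose $M$ variables with linearly independent columns and branch on the other $m-M$. Each restricted system has a unique solution in $\F_p^M$, and some coordinate of this solution is neither $0$ nor $1$. Branching on that variable leaves two systems with no solution over $\F_p$. By Theorem~\ref{thm:linear} the total size is at most $2^{m-M}3^{M/2+o(m)}\le2^{m-M/5}$, and the savings are $\Omega(1/L^3)$.
\end{proof}

\section{Conclusion}

General resolution can rely on assumptions which it does not record, provided that a failed assumption leads to a case refuted earlier. We used this to beat lower bounds for regular resolution on linear systems, XORified formulas and Tseitin formulas. The following problems remain.

\begin{enumerate}
\item Decide Strong ETH for general resolution. Our arguments depend on linearity. We do not know how to obtain constant savings for sparse systems of quadratic equations, or for formulas composed with a random gadget.
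\item Find the worst-case base of the exponent for systems of bounded width with no solution over $\F_p$, as $k$ and $p$ grow. It lies between $3/2$, by \cite{BI}, and $\sqrt3$.
\item Decide whether the savings in Theorem~\ref{thm:csp} and Corollary~\ref{cor:boolean} can be made absolute constants.
\end{enumerate}

\end{document}
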